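# Inferring convergence-divergence models with strong and overlapping non-sister convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence-divergence models add periods of convergence between lineages to a principal tree. The consistency theorem of Mitchell and Holland for this tree requires all convergence parameters to be small. Their theorem for the convergence groups also requires a known tree, symmetric substitution rates and disjoint groups. We construct estimators that need no bound on the strength of convergence. We keep their structural assumptions, which include an outgroup and pairwise, non-nested, non-sister convergence. For two states with unequal frequencies, the groups are inferred consistently at every parameter value, in polynomial time and without the tree, even when they share taxa. The tree is inferred consistently outside a null set of parameters. For an equal-input extension to four or more states, the tree, edge lengths, groups and total convergence parameters are inferred in polynomial time at every parameter value, even with nested or repeated groups. Examples show that the $2$-state tree theorem needs both unequal frequencies and an exceptional set, and that sister convergence can hide the tree for any number of states.

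**Keywords:** phylogenetics, convergence-divergence models, gene flow, identifiability, statistical consistency

## 1 Strong convergence as an obstacle to phylogenetic inference

Two taxa may be similar because they separated recently. They may also be similar because gene flow or shared selection drew them together after they separated. If the second effect is weak, the data are close to those of a tree. If it is strong, the most similar taxa need not be the closest relatives, and it is unclear whether the data determine the tree at all.

*Convergence-divergence models* (CDMs) make this question precise. They originate in the epoch models of Sumner et al. (2012). Mitchell (2016) and Mitchell et al. (2018) studied small binary symmetric CDMs and found different histories with identical pattern probabilities. Holland et al. (2024) gave conditions for recovering a clock-like tree from distances altered by one period of convergence.

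Mitchell and Holland (2025), cited below as MH, developed inference for any number of taxa. Their Theorem 7 gives consistency for the principal tree at generic parameters, provided every convergence parameter is below an unspecified constant. Their Theorem 13 gives consistency for the convergence groups under a similar bound. It also assumes that the tree is supplied, that the two substitution rates are equal and that no taxon belongs to two groups. To our knowledge these are the strongest earlier guarantees for CDMs.

Related results concern other models of gene flow. Kubatko et al. (2026) study identifiability under random lateral transfer on two and three taxa. Olds and Sullivant (2026) prove generic identifiability of the unrooted tree when transfer is confined to sibling lineages. Brits et al. (2026) identify level-1 networks, up to the direction of triangles, throughout a natural parameter space, and detect reticulation with a three-leaf inequality. These results do not cover CDMs.

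In this article we remove the bound on the convergence parameters. Under the structural assumptions of MH and with unequal state frequencies, Theorem 3 recovers the groups at every parameter value and Theorem 7 recovers the tree at generic values. Proposition 4 removes the bound in the symmetric setting of their Theorem 13. For an extension to four or more states, Theorem 9 needs no genericity and allows nested groups. Theorem 10 shows that several of the remaining hypotheses are necessary. Our estimators use moments, and we make no claim about the likelihood algorithms of MH under strong convergence.

## 2 Definitions and assumptions

### 2.1 CDMs as reset processes

Let $X=Y\cup\{o\}$ be a set of $N\ge4$ taxa. The *principal tree* $T$ is a rooted binary tree on $X$ whose root separates the outgroup $o$ from $Y$. We identify an edge, or *lineage*, with the set of taxa below it. Time is divided into finitely many epochs, with speciations at their boundaries.

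In each epoch, some disjoint pairs $\{P,Q\}$ of the lineages present form *convergence groups*. The other lineages are *diverging*. The *blocks* of the epoch are the sets $P\cup Q$ and the diverging lineages. A group $\{P,Q\}$ *joins* a set $A$ if $A\subseteq P\cup Q$ and $A$ meets both $P$ and $Q$.

**Definition 1.** Let $\pi$ be a positive distribution on $k\ge2$ states. In a *$k$-state CDM*, all taxa start in one state drawn from $\pi$. During each epoch, each block is *reset* at the points of an independent Poisson process. A reset gives all taxa of the block one new state drawn from $\pi$. The *weight* of a block is its reset rate times the epoch length, and all weights are positive.

For $k=2$, take $\pi=(\beta,\alpha)/(\alpha+\beta)$ and reset rates $\alpha_l+\beta_l$. The rate matrix is then that of Proposition 1 of MH, so this is their $2$-state general CDM. Its root parameter $\gamma=\pi_0-\pi_1$ vanishes exactly when $\alpha=\beta$.

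For $k>2$, Definition 1 extends their model, and every binary recoding of it is a $2$-state general CDM. Without convergence it is the equal-input model, which includes the Jukes–Cantor model and that of Felsenstein (1981). The resets are common shocks in the sense of Marshall and Olkin (1967).

The data are $n$ independent copies of the leaf states $(Z_a)_{a\in X}$. The distribution $\pi$ is unknown.

### 2.2 Assumptions

Unless stated otherwise, all CDMs satisfy the following.

1. No convergence group contains $o$.
2. Every lineage is diverging in its first epoch.
3. No convergence group consists of two sister lineages.

A CDM is *standard* if it also satisfies the following.

4. Each group occurs in just one epoch. Both its lineages are present and diverging in the preceding epoch, and in the following epoch if there is one.
5. No pair of taxa is joined by two groups.

Every CDM satisfying Assumptions 1–10 of MH is standard. In particular, our Assumptions 2 and 4 follow from their Assumptions 4, 7 and 8, and our Assumption 5 is their Proposition 11. A taxon of a standard CDM may belong to many groups.

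By reversibility, only the total weight of the two edges at the root matters. We put all of it on the lineage $Y$, so that $o$ is never reset. A *node* means one of the $N-2$ internal nodes other than the root. Write $X_v$ for the *cluster* of taxa below $v$, and $v(A)$ for the most recent common ancestor (MRCA) of $A$.

Let $h(v)$ be the total weight of the blocks containing $X_v$ before the speciation at $v$, and put $z_v=e^{h(v)}$. For $a\in Y$, let $h(a)$ be the total weight of the blocks containing $a$. The edge lengths of MH are differences of $h$. The *convergence parameter* $w_g$ is the total weight of the group $g$ over the epochs in which it occurs.

For quantitative statements, let $D=\max_a h(a)$. Let $f\in(0,1]$ be a lower bound for every $w_g$ and for the weight of the initial diverging section of every lineage in $Y$. Every CDM has such an $f$.

## 3 Detecting convergence on pairs and triples

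Partition $X$ according to the last reset of each taxon, putting taxa that are never reset with $o$. The classes receive independent states from $\pi$, as in the divide and color models of Steif and Tykesson (2019). Let $r(A)$ be the probability that $A$ lies in one class. We write $ab$ for $\{a,b\}$, and similarly for larger sets.

For nonempty $A\subseteq Y$, let $\Lambda(A)$ be the total weight of blocks meeting $A$, and $s(A)$ the total weight of blocks containing $A$. Then
$$
u(A):=r(A\cup\{o\})=e^{-\Lambda(A)},\qquad s(A)=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}\Lambda(B). \tag{1}
$$
Define
$$
S(A)=e^{s(A)},\qquad \sigma(A)=\frac{r(A)}{u(A)},\qquad \rho(A)=\log\frac{\sigma(A)}{S(A)}.
$$
By (1),
$$
\rho(ab)=\log\frac{r(ab)u(a)u(b)}{u(ab)^2},\qquad
\rho(abc)=\log\frac{r(abc)u(a)u(b)u(c)}{u(ab)u(ac)u(bc)}. \tag{2}
$$
The equation $\rho(bc)=0$ is, in other notation, an invariant that MH use in proving their Theorem 5. The next result determines exactly when $\rho$ vanishes.

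**Definition 2.** A *free set* is a pair or triple in $Y$ that no convergence group joins.

**Proposition 1.** *Let $A$ be a pair or triple in $Y$.*

*(i) $s(A)=h(v(A))+\sum_{g\text{ joins }A}w_g$.*

*(ii) If $A$ is free then $\rho(A)=0$. Otherwise $\rho(A)\ge f^2/2$.*

*(iii) Every node $v$ is the MRCA of a free set. In a standard CDM, $X_v$ is the union of the free sets with MRCA $v$.*

Appendix A contains the proof.

To estimate these quantities, let $\phi$ be the indicator of one state, standardized to mean $0$ and variance $1$ under $\pi$. Choose a state of probability below $1/2$ if there is one. With $\kappa=\mathbb E\phi^3$ we have $\phi^2=1+\kappa\phi$. Moreover $\kappa\ne0$ unless $k=2$ and $\gamma=0$.

Put $m(B)=\mathbb E\prod_{b\in B}\phi(Z_b)$. A partition of $B$ with a singleton class contributes nothing to this moment. Hence
$$
m(B)=r(B)\quad(|B|=2),\qquad m(B)=\kappa\, r(B)\quad(|B|=3), \tag{3}
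$$
$$
m(oabc)=(1+\kappa^2)u(abc)+\mathbb P(oa|bc)+\mathbb P(ob|ac)+\mathbb P(oc|ab), \tag{4}
$$
where $oa|bc$ is the event that the induced partition has exactly those two classes. If $k\ge4$, there are functions $\psi,\chi$ with mean $0$, variance $1$ and disjoint supports. For these,
$$
\mathbb P(oa|bc)=\mathbb E\,\psi(Z_o)\psi(Z_a)\chi(Z_b)\chi(Z_c). \tag{5}
$$
Hats denote estimates obtained by substituting observed frequencies in (1)–(5). An algorithm reports failure if an estimate or step is undefined.

**Proposition 2.** *Suppose $\kappa\neq0$ and $\tau,\delta\in(0,1)$. There is a constant $C$, depending only on $\pi$, such that if*
$$
n\ge C e^{6D}\tau^{-2}\log(N/\delta), \tag{6}
$$
*then with probability at least $1-\delta$ the following estimates all have error below $\tau/2$: $\hat\rho(A)$ for $|A|=2,3$; $\hat s(A)$ for $|A|\le2$; and, if $k\ge4$, $\hat s(A)$ for $|A|=3$.*

This is also proved in Appendix A.

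## 4 Inferring convergence groups of any strength

In a standard CDM the joined pairs split into disjoint complete bipartite graphs, one for each group. Joined triples reveal which pairs belong together.

> **Algorithm 1: Convergence groups**
>
> **Input:** The data, the outgroup and a tolerance $\tau$.
>
> 1. Declare a pair or triple $A$ free if $\hat\rho(A)<\tau$, and joined otherwise.
> 2. In each joined triple, discard the pair with the largest $\hat s$ and link the other two pairs.
> 3. View each connected class of joined pairs as the edge set of a bipartite graph.
>
> **Output:** For each class, the group formed by its two sides.

**Theorem 3.** *Consider a standard $2$-state CDM with $\gamma\ne0$ and arbitrary positive weights. If $\tau\le f^2/4$ and (6) holds, Algorithm 1 returns exactly the convergence groups with probability at least $1-\delta$. It takes $O(nN^3)$ operations and is consistent with $\tau=n^{-1/4}$.*

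Appendix B contains the proof. With $\tau=f^2/4$, a sample of size $O(e^{6D}f^{-4}\log(N/\delta))$ suffices.

Theorem 13 of MH concerns the excluded value $\gamma=0$. In their setting the bound on the convergence parameters can be removed as well.

**Proposition 4.** *Consider a standard $2$-state CDM, with any $\gamma$, in which no taxon belongs to two groups. Given $T$, the groups can be inferred consistently at all positive weights.*

This is also proved in Appendix B.

## 5 Inferring principal trees from 2-state data

By Proposition 1(iii), it suffices to decide which free sets have the same MRCA. A free pair gives $z_v$ directly, but all pairs with MRCA $v$ may be joined. We then have to use free triples, for which two states provide only the combination (4). Put
$$
F_{abc}=m(oabc)\,\frac{u(a)u(b)u(c)}{u(ab)u(ac)u(bc)}.
$$

A *shape* $\omega$ of a triple is an ordering $B_1,B_2,B_3$ of its pairs, with one pair marked as the *cherry*. There are $18$ shapes. Write $S_i=S(B_i)$ and $\sigma_i=\sigma(B_i)$. For $z,y>0$ define
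$$
\Phi_\omega(z,y)=\frac{\kappa^2}{z}+\frac{y}{z^2}+\frac{\sigma_1-z_1}{z_2z_3}+\frac{\sigma_2-z_2}{S_1z_3}+\frac{\sigma_3-z_3}{S_1S_2}, \tag{7}
$$
where $z_i=y$ if $B_i$ is the cherry and $z_i=z$ otherwise. Let $\sigma_\omega$ be the value of $\sigma$ on the cherry.

A shape of a free triple is *true* if its cherry is the one displayed by $T$ and its joined pairs appear in the chronological order of their groups. Free pairs may appear anywhere in the order.

**Proposition 5.** *Let $A$ be a free triple in a standard CDM.*

*(i) If $\omega$ is true and has cherry $B$, then $F_A=\Phi_\omega(z_{v(A)},z_{v(B)})$ and $z_{v(B)}\le\sigma_\omega$.*

*(ii) For any shape, any positive $S_i,\sigma_i$ and any $0<y\le\sigma_\omega$, the function $\Phi_\omega(\cdot,y)$ has negative derivative and maps $(0,\infty)$ onto $\mathbb R$.*

Appendix C contains the proof. Knowing the true shapes, we could compute all $z_v$ from the leaves upwards. Since they are unknown, we try every shape.

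**Definition 3.** A *chain* of length $\ell\ge1$ consists of a pair $B_0\subseteq Y$ and free triples $A_1,\dots,A_\ell$ with arbitrary shapes $\omega_1,\dots,\omega_\ell$. Put $\zeta_0=\sigma(B_0)$, and let $\zeta_j$ be the unique positive solution of
$$
\Phi_{\omega_j}\big(\zeta_j,\min(\zeta_{j-1},\sigma_{\omega_j})\big)=F_{A_j}. \tag{8}
$$
The chain has *end* $A_\ell$ and *value* $\zeta_\ell$. A chain of length $0$ is a free pair $B_0$, with end $B_0$ and value $\sigma(B_0)$.

A chain with false shapes may have a value that is not any $z_v$. The key fact is that, generically, even such chains never link different nodes.

**Proposition 6.** *Fix $\pi$ and the tree, epochs and groups of a standard CDM. Suppose the ends of two chains have different MRCAs. Then the weights at which their values agree lie in a closed set of Lebesgue measure zero.*

Appendix D contains the proof.

> **Algorithm 2: Principal tree from two states**
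>
> **Input:** The data and the outgroup. Set $\tau=n^{-1/4}$.
>
> 1. Find the free sets as in Algorithm 1.
> 2. For $\ell=1,\dots,N$, form a graph on the free sets. Link two sets if they are ends of chains of length at most $\ell$ whose estimated values differ by less than $\tau$.
> 3. Stop at the first $\ell$ for which the graph has $N-2$ components.
>
> **Output:** The tree whose clusters are the unions of the sets in each component.

**Theorem 7.** *Fix $\gamma\ne0$ and the tree, epochs and groups of a standard $2$-state CDM. For all positive weights outside a closed null set, the following hold.*

*(i) No standard $2$-state CDM with outgroup $o$ and a different principal tree topology has the same distribution, whatever its parameters.*

*(ii) The output $\widehat T$ of Algorithm 2 satisfies $\lim_{n\to\infty}\mathbb P(\widehat T=T)=1$.*

*(iii) If each taxon belongs to at most $\Delta$ groups, then with probability tending to $1$ the algorithm takes $O(nN^3)+N^{O(\Delta+1)}$ operations, counting the solution of a cubic as one operation.*

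Appendix E contains the proof. The algorithm does not need to know $\Delta$, and (i) and (ii) place no restriction on it. The same argument gives the parameters.

**Corollary 8.** *Consider a standard $2$-state CDM with $\gamma\ne0$ and arbitrary positive weights. Suppose $T$, the groups and the order of any two groups sharing a taxon are given. Then $\gamma$, the edge lengths and the convergence parameters can be estimated with error $O_{\mathbb P}(n^{-1/2})$.*

Unlike Theorem 17 of MH, this needs no rank condition and no supply of quartets without sister convergence.

## 6 Inferring CDMs from four or more states

For $k\ge4$, equations (4) and (5) give $s$ on triples directly. Neither genericity nor Assumptions 4 and 5 are then needed.

> **Algorithm 3: CDM from at least four states**
>
> **Input:** The data, the outgroup and a tolerance $\tau$.
>
> 1. Find the free sets as in Algorithm 1.
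> 2. For each free set $A$, record the cluster
> $$\{x\in Y:\hat s(B\cup\{x\})>\hat s(A)-\tau\text{ for all pairs }B\subseteq A\}.$$
> Estimate $h$ at its node by $\hat s(A)$, keeping one estimate per cluster. Estimate $h(a)$ by $\hat s(a)$.
> 3. For each pair $ab$, let $L,R$ be the two lineages below its MRCA. Sort the taxa $x\in L\cup R$ by $\hat s(\{a,b,x\})$.
> 4. At each gap larger than $\tau$, let $U$ be the set of taxa above the gap. Record the group $\{U\cap L,U\cap R\}$ with the gap as its parameter, keeping one estimate per group.
>
> **Output:** The tree, edge lengths, groups and convergence parameters.

**Theorem 9.** *Consider a $k$-state CDM with $k\ge4$ satisfying Assumptions 1–3, with any positive $\pi$ and weights. If $\tau\le f^2/4$ and (6) holds, then with probability at least $1-\delta$ Algorithm 3 returns $T$ and the set of convergence groups exactly, and every edge length and $w_g$ to within $\tau$. For fixed $k$ it takes $O(nN^3+N^4)$ operations. It is consistent with $\tau=n^{-1/4}$.*

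Appendix F contains the proof.

## 7 Limits of identifiability

The following examples show which restrictions cannot simply be dropped.

**Theorem 10.** *In each case below there are two CDMs with the same distribution. Those in (a), (c) and (d) are $2$-state CDMs satisfying Assumptions 1–10 of MH.*

*(a) For $\gamma=0$ and $N=4$, the CDMs have different tree topologies and different groups. This occurs on an open set of weights that includes arbitrarily small convergence parameters.*

*(b) For $N=4$ and any $k$ and $\pi$, the CDMs have different tree topologies and satisfy all of Assumptions 1–5 except Assumption 3.*

*(c) For $N=4$ and any $\gamma\ne0$, the CDMs have the same tree topology and groups, but different group orders and convergence parameters. This occurs on an open set of weights.*

*(d) For $N=5$ and any $\gamma\ne0$, the CDMs have different tree topologies.*

Appendix G contains the proof. By (a), (b) and (d), Theorem 7 fails if we admit $\gamma=0$, admit sister convergence, or omit the exceptional set. By (b), Theorem 9 also needs Assumption 3. By (c), Corollary 8 needs information about the order.

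Part (c) conflicts with one case of Theorem 5 of MH, which states that the two orders in their CDM 5 are distinguishable. Their argument equates two quantities, denoted there by $r_{1111}$ and $\delta$, separately. These enter the distribution only through a single combination, our $m(oabc)$. We do not use that theorem.

## 8 Discussion

Under the structural assumptions of MH and with unequal state frequencies, strong convergence never hides the convergence groups, and it hides the principal tree only on a null set of parameters. Under the $4$-state model of Definition 1, even that exception disappears. Recoding such data to two states can therefore lose information about the tree, particularly when the two new states are equally frequent.

Several limitations remain. We have no polynomial bound on the running time of Algorithm 2 when taxa belong to many groups, and no explicit sample size for it. The bound (6) grows exponentially with $D$, and we do not claim that it is optimal. We do not infer the positions of groups along edges. Groups of more than two lineages and variation of rates across sites are also left open.

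## Appendix A Proofs of Propositions 1 and 2

A subscript $t$ denotes a quantity for the process stopped at time $t$.

### A.1 Proof of Proposition 1

(i) Before the speciation at $v=v(A)$, every block meeting $A$ contains $X_v$. Afterwards $A$ meets at least two lineages, so a block contains $A$ exactly when it comes from a group joining $A$.

(ii) The set $A$ lies in one class exactly when no reset meets it or the last reset meeting it contains it. Thus
$$
r(A)=e^{-\Lambda(A)}+\int e^{-(\Lambda(A)-\Lambda_t(A))}\,ds_t(A).
$$
Dividing by $u(A)$, and comparing with $S(A)=e^{s(A)}$, gives
$$
\sigma(A)=1+\int e^{\Lambda_t(A)}\,ds_t(A),\qquad S(A)=1+\int e^{s_t(A)}\,ds_t(A). \tag{9}
$$
Before $v$ we have $\Lambda_t(A)=s_t(A)$. If $A$ is free, $s_t(A)$ is constant after $v$, so $\sigma(A)=S(A)$.

During a group $\{P,Q\}$ joining $A$, we have $\Lambda_t(A)-s_t(A)\ge f$, because the initial diverging section of $P$ meets $A$ without containing it. If $A$ is joined, (9) and (i) therefore give
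$$
\frac{\sigma(A)}{S(A)}-1\ge(e^f-1)\Big(1-\frac{z_v}{S(A)}\Big)\ge(e^f-1)(1-e^{-f})\ge f^2.
$$
Hence $\rho(A)\ge\log(1+f^2)\ge f^2/2$.

(iii) Let $L,R$ be the lineages below $v$. If both are single taxa, they form a free pair by Assumption 3. Otherwise name them so that $L$ splits and $R$ does not split earlier. Take $l,l'$ from the two different lineages below $L$, and take $b\in R$. A group joining $ll'b$ occurs after $v$ and has two of these taxa in one lineage. That lineage must be $L$. The other lineage contains $b$ and coexists with $L$, so it is $R$. Assumption 3 forbids this group, so $ll'b$ is free.

Now let the CDM be standard and let $a\in X_v$. Choose $b$ with $v(ab)=v$. If $ab$ is free, we are done. Otherwise a unique group $\{P,Q\}$ joins $ab$. Its lineages lie in $X_v$ and are not sisters, so there is $c\in X_v\setminus(P\cup Q)$. Any group joining $abc$ occurs after $v$ and therefore joins $ab$. It would be $\{P,Q\}$, which omits $c$. So $abc$ is a free set containing $a$ with MRCA $v$. ∎

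### A.2 Proof of Proposition 2

By (1) and (2), each quantity is a signed sum of at most seven terms $\log r(B)$ or $\log u(B)$, with $B\subseteq Y$ and $|B|\le3$. Moreover $r(B)\ge u(B)\ge e^{-3D}$. The value $u(abc)$ is needed only for $s(abc)$.

By (3)–(5), each required probability is a linear function of the distribution of at most four taxa. Its coefficients are smooth functions of the state frequencies near $\pi$. The state defining $\phi$ may be taken to be the least frequent one observed, which has probability below $1/2$ once the frequencies are accurate enough.

Consequently there is $c>0$, depending only on $\pi$, such that the conclusion holds whenever all pattern frequencies on at most four taxa have error below $c\tau e^{-3D}$. There are at most $k^4N^4$ such frequencies. Hoeffding's inequality and a union bound give (6). ∎

## Appendix B Proofs of Theorem 3 and Proposition 4

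### B.1 Proof of Theorem 3

Work on the event of Proposition 2. Step 1 is correct by Proposition 1(ii).

Suppose $g=\{P,Q\}$ joins $abc$, with $a\in P$ and $b,c\in Q$. By Assumption 5 and Proposition 1(i),
$$
s(ab)=s(ac)=s(abc)=h(v(ab))+w_g.
$$
The initial diverging section of $Q$ contains $b,c$ but not $a$, so $s(bc)\ge s(abc)+f$. Step 2 therefore links $ab$ with $ac$.

Thus two joined pairs are linked exactly when they share a taxon and are joined by the same group. These links connect all the pairs joined by $g$, which form the complete bipartite graph with sides $P$ and $Q$. So the output is correct.

The algorithm uses $O(N^3)$ sample moments. Finally, for fixed $\delta$ and $\tau=n^{-1/4}$, both conditions of the theorem hold for all large $n$. ∎

### B.2 Proof of Proposition 4

Every node $v$ is the MRCA of a free pair. Indeed, suppose $v(ab)=v$ and $\{P,Q\}$ joins $ab$. Choose $c\in X_v\setminus(P\cup Q)$. Neither $a$ nor $b$ belongs to another group, so $ac$ and $bc$ are free. One of them has MRCA $v$.

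By (1) and (3), for any $\gamma$,
$$
\log\frac{m(ab)}{m(oa)m(ob)}=2s(ab)+\rho(ab).
$$
This equals $2h(v(ab))$ if $ab$ is free, and exceeds that value by at least $2f$ otherwise. Declare a pair joined if its estimate exceeds the minimum over pairs with the same MRCA by $n^{-1/4}$. The estimates have error $O_{\mathbb P}(n^{-1/2})$, so this rule is consistent. As the groups are disjoint, they are the bipartitions of the nontrivial components of the graph of joined pairs. ∎

## Appendix C Proof of Proposition 5

(i) Let $A=abc$, $v=v(A)$ and $z=z_v$. Put $\tilde u=u(ab)u(ac)u(bc)/(u(a)u(b)u(c))$. Since $A$ is free, $s_t(A)=\log z$ at all times after $v$. By (1), $u(A)=\tilde u/z$.

The event $oa|bc$ occurs exactly when $a$ is never reset, some reset meets $bc$, and the last such reset contains both $b$ and $c$. That reset occurs after $v$, when every block containing $bc$ omits $a$. Hence
$$
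\mathbb P(oa|bc)=\int_{\text{after }v}e^{-\Lambda_t(a)}\,e^{-(\Lambda(A)-\Lambda_t(A))}\,ds_t(bc).
$$
Inclusion-exclusion gives
$$
\Lambda_t(A)-\Lambda_t(a)=\Lambda_t(bc)-s_t(ab)-s_t(ac)+\log z.
$$
By (9), it follows that
$$
\frac{\mathbb P(oa|bc)}{\tilde u}=\int_{\text{after }v}\frac{d\sigma_t(bc)}{S_t(ab)S_t(ac)}. \tag{10}
$$
The same formula holds with the taxa permuted. By (4), $F_A$ is $(1+\kappa^2)/z$ plus these three integrals.

Suppose the cherry is $bc$, and put $y=z_{v(bc)}$. Between $v$ and $v(bc)$, a block containing $ab$ or $ac$ would contain $A$, so there is no such block. During this period $S_t(ab)=S_t(ac)=z$, while $\sigma_t(bc)=S_t(bc)$ rises from $z$ to $y$. In particular $y\le\sigma(bc)$. The period contributes $(y-z)/z^2$. Together with $(1+\kappa^2)/z$, this gives the first two terms of (7).

After $v(bc)$, the values $S_t(B_i)$ and $\sigma_t(B_i)$ change only during the one epoch, if any, in which a group joins $B_i$. There they rise from $z_i$ to $S_i$ and $\sigma_i$, respectively. Two pairs cannot be joined in the same epoch, since one block would then contain $A$. Evaluating (10) in chronological order gives the last three terms of (7). A free pair has $S_i=\sigma_i=z_i$, so its place in the order is irrelevant.

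(ii) Expanding (7) gives
$$
\Phi_\omega(z,y)=c_2z^{-2}+c_1z^{-1}+c_0-cz, \tag{11}
$$
with coefficients independent of $z$:

| Cherry | $c_2$ | $c_1$ | $c$ |
|---|---|---|---|
| $B_1$ | $\sigma_1$ | $\kappa^2+\sigma_2/S_1$ | $1/(S_1S_2)$ |
| $B_2$ | $y$ | $\kappa^2+\sigma_1/y+(\sigma_2-y)/S_1$ | $1/(S_1S_2)$ |
| $B_3$ | $y$ | $\kappa^2+\sigma_1/y$ | $1/(S_1y)$ |

Both $c_2$ and $c$ are positive for every $y>0$. Also $c_1>0$ when $y\le\sigma_\omega$. The claim follows. ∎

## Appendix D Proof of Proposition 6

The proof has three parts. We first choose coordinates. We then carry a supposed identity between two chains to the star tree, using the classical parity argument for following paths. At the star tree, the identity fails to first order.

We use the following facts from Bochnak et al. (1998).

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set has the same dimension as its Zariski closure. In particular, one with empty interior lies in the zero set of a nonzero polynomial.
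- A compact semialgebraic set has a finite triangulation.

We also use Lemma 3.3 of Milnor (1968). Near a non-isolated point, a real algebraic set of dimension one is a finite union of open arcs that pass through the point and meet only there.

**1) Coordinates.** Let the group $g$ join the pair $B$, and let $v=v(B)$. Let $\lambda_g$ be $\Lambda_t(B)$ at the start of $g$. Neither $v$ nor $\lambda_g$ depends on the choice of $B$. By (9) and Assumptions 4 and 5,
$$
S(B)=S_g:=z_ve^{w_g},\qquad \sigma(B)=\sigma_g:=z_v+(e^{w_g}-1)e^{\lambda_g}. \tag{12}
$$
For a free pair $B$, we have $S(B)=\sigma(B)=z_{v(B)}$. Let $p\in(0,\infty)^d$ list all the $z_v$, $S_g$ and $\sigma_g$.

The quantities $h(v)$, $w_g$ and $\lambda_g$ are linear forms in the weights. We claim that they are linearly independent. For $g=\{P,Q\}$, increase the weight of $P$ in the epoch before $g$, and decrease it equally in the epoch after $g$ if there is one. This changes $\lambda_g$ and none of the other forms, so no linear relation involves $\lambda_g$. Next, the first weight of the lineage above $v$ affects no $w_g$, and affects $h$ exactly at $v$ and its descendants. Working upwards, no relation involves any $h(v)$. The remaining forms $w_g$ are distinct weights, which proves the claim.

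By (12), $p$ therefore ranges over a nonempty open set. It is an analytic function of the weights, so any nonzero polynomial in $p$ vanishes only on a closed null set of weights.

Fix a true shape for each free triple $A$. Proposition 5(i) expresses $F_A$ as a rational function of $p$, and we use that expression to define $F_A(p)$ on all of $(0,\infty)^d$. Every chain value then becomes a continuous semialgebraic function on $(0,\infty)^d$. It suffices to show that our two values cannot agree on an open ball.

**2) Continuation.** Suppose they do. After shrinking the ball, each minimum in (8) is attained by the same argument throughout it. In each chain, find the last step, if any, at which that argument is $\sigma_{\omega_j}$. Restart the chain there, with the cherry of $\omega_j$ as $B_0$. This preserves its end and its value on the ball. We may thus assume that $\zeta_{j-1}\le\sigma_{\omega_j}$ at every step of both chains, throughout the ball.

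Let $v\ne v'$ be the MRCAs of the two ends. Choose $p^*$ in the ball with $z^*_v\ne z^*_{v'}$, and put $p(t)=(1-t)\mathbf 1+tp^*$. Let $\Gamma$ be the set of $(t,\zeta,\zeta')$, with $t\in[0,1]$ and all other coordinates positive, satisfying the following at $p(t)$:
$$
\zeta_0=\sigma(B_0),\qquad \Phi_{\omega_j}(\zeta_j,\zeta_{j-1})=F_{A_j}\quad(1\le j\le\ell), \tag{13}
$$
the corresponding equations for the second chain, and $\zeta_\ell=\zeta'_{\ell'}$. There are no minima in (13).

By (11), each equation for $\zeta_j$ is a cubic with nonzero leading and constant coefficients. So $\Gamma$ has finitely many points over each $t$. Suppose $\zeta_{j-1}$ stays in a compact subset of $(0,\infty)$. Then the coefficients of the cubic are bounded, and $c,c_2$ are bounded away from zero, so $\zeta_j$ also stays in such a subset. By induction, $\Gamma$ is compact. It is semialgebraic of dimension at most one, and hence is a finite graph. We include its points over $t=0$ and $t=1$ among the vertices.

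For $t$ near $1$, Proposition 5(ii), applied successively, shows that (13) has exactly one positive solution, namely the actual chain. The two values agree there. Thus $\Gamma$ has exactly one vertex over $t=1$, and it has degree $1$.

Near a point with $0<t<1$, the set $\Gamma$ is defined by polynomial equations alone. It therefore coincides locally with its Zariski closure, which has dimension one. By Milnor's lemma, every vertex with $0<t<1$ has even degree. The degrees of a finite graph have even sum, so some vertex over $t=0$ has odd degree and is not isolated.

At $t=0$, all $S$ and $\sigma$ equal $1$, and $F_A=\kappa^2+1=\Phi_\omega(1,1)$ for every shape. By Proposition 5(ii), the only point of $\Gamma$ over $0$ is $(0,\mathbf 1,\mathbf 1)$. Hence points of $\Gamma$ with $t>0$ converge to it.

**3) Linearization.** At the point where all variables equal $1$, the differential of (7) is
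$$
d\Phi_\omega=-(\kappa^2+4)\,dz+d\sigma_1+d\sigma_2+d\sigma_3. \tag{14}
$$
This is the same for every shape of a given triple, and does not involve $dy$.

By the implicit function theorem, (13) has a unique solution $\zeta(t)$ near $\mathbf 1$ for small $t$, and it is smooth. Apply (14) to both sides of (13), recalling that $F_{A_j}$ is (7) for a true shape. The terms in $\sigma$ cancel, leaving
$$
\dot\zeta_j(0)=\dot z_{v(A_j)}(0)=z^*_{v(A_j)}-1.
$$
Thus $\dot\zeta_\ell(0)=z_v^*-1$, which also holds directly when $\ell=0$. Likewise $\dot\zeta'_{\ell'}(0)=z^*_{v'}-1$.

By part 2, $\zeta_\ell(t)=\zeta'_{\ell'}(t)$ along a sequence of positive $t$ tending to $0$. The two derivatives are therefore equal, contradicting the choice of $p^*$. ∎

## Appendix E Proofs of Theorem 7 and Corollary 8

### E.1 Proof of Theorem 7

Call a node *covered* if every pair with that MRCA is joined. Let $c(v)$ be the largest number of covered nodes on a path from $v$ down to a leaf, including $v$. A leaf belongs to a different group for each covered node above it. Hence $c(v)\le\min(\Delta,N-2)$.

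We claim that, at any positive weights, some chain of length at most $c(v)$ has value $z_v$. If $v$ is not covered, use a free pair. Otherwise Proposition 1(iii) supplies a free triple with MRCA $v$. The MRCA $v'$ of its cherry is below $v$, and $c(v')\le c(v)-1$. By induction there is a suitable chain with value $z_{v'}$. Appending the triple with a true shape gives the value $z_v$, by Proposition 5.

Appending one more triple when necessary gives the following.

($*$) At any positive weights, each free set $A$ is the end of a chain with value $z_{v(A)}$ and length at most $\min(\Delta+1,N)$.

There are finitely many chains of length at most $N$. Exclude the union of the null sets that Proposition 6 gives for pairs of them. At the remaining weights, two free sets are ends of such chains with equal values if and only if they have the same MRCA.

(i) A second standard CDM with the same distribution has the same $\gamma$, free sets and chain values. Applying ($*$) to it shows that its partition of the free sets by MRCA refines that of the first CDM. By Proposition 1(iii), both partitions have $N-2$ classes, so they coincide. The unions of the classes are the clusters, so the topologies agree.

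(ii) Step 1 is correct with probability tending to $1$. By Proposition 5(ii), each chain value is a locally Lipschitz function of the pattern frequencies. Its estimate thus has error $O_{\mathbb P}(n^{-1/2})$. With probability tending to $1$, two estimates differ by less than $n^{-1/4}$ exactly when the true values are equal.

On this event, the components at every stage refine the $N-2$ MRCA classes. By ($*$) they equal those classes by stage $\min(\Delta+1,N)$. The algorithm stops exactly when they do, and returns $T$ by Proposition 1(iii).

(iii) The sample moments take $O(nN^3)$ operations. Stage $\ell$ computes and compares $N^{O(\ell)}$ chain values, and on the event above $\ell\le\Delta+1$. ∎

### E.2 Proof of Corollary 8

The given information determines the free sets and a true shape for each free triple. It therefore determines the chains in ($*$). Their values estimate every $z_v$ with error $O_{\mathbb P}(n^{-1/2})$.

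The edge lengths follow from $h(v)=\log z_v$ and $h(a)=s(a)$. If $g$ joins $ab$, then $w_g=s(ab)-h(v(ab))$. The state frequencies give $\gamma$. ∎

## Appendix F Proof of Theorem 9

Work on the event of Proposition 2. Step 1 is correct, and every difference of two values of $\hat s$ has error below $\tau\le f/4$.

Let $A$ be free and $v=v(A)$, so that $s(A)=h(v)$. If $x\in X_v$, then $s(B\cup\{x\})\ge h(v)$ for every pair $B\subseteq A$.

If $x\notin X_v$, choose a pair $B\subseteq A$ with $v(B)=v$. After $v$, a block containing $B$ consists of two lineages inside $X_v$, so it omits $x$. The initial diverging section of the lineage $X_v$ also omits $x$. Hence $s(B\cup\{x\})\le h(v)-f$. Step 2 therefore records exactly $X_v$.

By Proposition 1(iii), every cluster is recorded. All values of $h$ have error below $\tau/2$, so all edge lengths have error below $\tau$.

Now fix a pair $ab$ with MRCA $v$. A group joining $ab$ consists of the current lineages of $a$ and $b$, and these can only shrink with time. So the distinct groups $g_1,\dots,g_j$ joining $ab$ have unions
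$$
X_v\supsetneq U_1\supsetneq\dots\supsetneq U_j.
$$
The first inclusion is strict by Assumption 3. Also $g_i=\{U_i\cap L,U_i\cap R\}$. For $x\in X_v$,
$$
s(\{a,b,x\})=h(v)+\sum_{i:\,x\in U_i}w_{g_i}.
$$
These values form $j+1$ levels, separated by the gaps $w_{g_i}\ge f$. The taxa above the $i$th gap form $U_i$. Estimates within a level differ by less than $\tau$, and estimates in different levels differ by more than $\tau$. Steps 3 and 4 thus recover exactly these groups, with parameter errors below $\tau$. Every group joins some pair, so none is missed.

The moments take $O(nN^3)$ operations and the remaining steps take $O(N^4)$. Consistency follows as in Theorem 3. ∎

## Appendix G Proof of Theorem 10

In all the examples, each group consists of two single taxa. The groups occur after the last speciation, and each is preceded and followed by an epoch without convergence. We name a group by the pair it joins. The final diverging sections let us give the $u(a)$ any sufficiently small values, without altering the other quantities we prescribe.

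For two states, the distribution is determined by $\pi$, the $u(a)$ and the normalized moments
$$
M(B)=m(B)\Big/\prod_{a\in B\cap Y}u(a).
$$
Divergence of a single taxon leaves $M$ unchanged. A group $ab$ of weight $\log W$ has no reset with probability $1/W$. Conditioning on this event shows that the group changes $M(B)$ only when $ab\subseteq B$, and then
$$
M(B)\longmapsto W\,M(B)+\theta\,M(B\setminus ab),\qquad \theta=\frac{W(W-1)}{u_t(a)u_t(b)}, \tag{15}
$$
where $t$ is the start of the group.

In (a)–(c) the first CDM has tree $(o,(a,(b,c)))$, with $z=z_{v(abc)}$ and $y=z_{v(bc)}$. Before any convergence,
$$
M(oa)=1,\quad M(ab)=z^2,\quad M(bc)=y^2,\quad M(oab)=\kappa z,\quad M(oabc)=y(\kappa^2z+y). \tag{16}
$$

### G.1 Equal state frequencies

Take $\kappa=0$ and the single group $ab$. Odd moments vanish, so the distribution is determined by $u(a),u(b),u(c)$ and
$$
M(ab)=Wz^2+\theta,\quad M(ac)=z^2,\quad M(bc)=y^2,\quad M(oabc)=Wy^2+\theta.
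$$
Any $1<z<y$, $W>1$ and $\theta>W(W-1)zy$ can be realized. Since $y\ne z$, the displayed map is a local diffeomorphism. The model thus fills an open set in these seven coordinates.

Choose $y=2z$, $1<W\le3/2$, $\theta=(4-W)z^2$ and $u(a)=u(c)$. Then $M(ab)=M(bc)$, so the distribution is invariant under exchanging $a$ and $c$. It therefore also lies in the open set filled by the tree $(o,(c,(a,b)))$ with group $bc$. The preimage of the intersection of these two open sets proves (a).

### G.2 Sister convergence

Take $y=3z$, a group $ab$ of weight $\log4$, and then a group $bc$ of weight $\log(4/3)$. Let the diverging weight on the terminal edges of $a$ and $b$ before the first group total $\log2$. Let that on the terminal edges of $b$ and $c$ before the second group total $\log4$.

Equations (10) and (12) do not use Assumption 3. Here $e^{\lambda_{ab}}=6z$ and $e^{\lambda_{bc}}=48z$, so
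$$
S(ab)=S(bc)=4z,\qquad \sigma(ab)=\sigma(bc)=19z,
$$
$$
\frac{\mathbb P(oa|bc)}{\tilde u}=\frac{2z}{z^2}+\frac{16z}{4z^2}=\frac6z=\frac{18z}{3z^2}=\frac{\mathbb P(oc|ab)}{\tilde u}.
$$
Take $u(a)=u(c)$. Then the values $r(B)$ and the probabilities of partitions into two pairs are invariant under exchanging $a$ and $c$. These determine the expectation of every product of centered functions of the leaf states. So the distribution is invariant for every $k$ and $\pi$. The exchange alters the tree, which proves (b).

### G.3 The order of two groups

Take the groups $ab$ and $ac$, in either order. By (1)–(3) and Proposition 1, the distribution is determined by the $u$-values of the leaves, $y$, the values $S,\sigma$ of the two groups, and $F_{abc}$. For either order, these quantities with $z$ in place of $F_{abc}$ range over an open set.

Let $ab$ come first. Give the groups equal weights, choose the first diverging section of $b$ so that $\lambda_{ab}=\lambda_{ac}$, and take $u(b)=u(c)$. Exchanging $b$ and $c$ preserves all the listed quantities and reverses the order.

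By Proposition 5 and the implicit function theorem, at every nearby parameter there is $z'$ near $z$ for which the reversed order gives the same distribution. By (7), $z'=z$ only if
$$
(\sigma(ab)-z)\Big(\frac1z-\frac1{S(ac)}\Big)=(\sigma(ac)-z)\Big(\frac1z-\frac1{S(ab)}\Big).
$$
Off this hypersurface, the convergence parameters $\log(S/z)$ and $\log(S/z')$ differ. This proves (c).

### G.4 Exceptional parameters on five taxa

Number the groups $ac,bc,ad,bd$ as $1,2,3,4$. The first CDM has tree $(o,((a,b),(c,d)))$ and group order $1,2,3,4$. The second, marked with primes, has tree $(o,(((a,b),c),d))$ and the reverse order. No group is a sister group in either tree.

**1) Matching moments of order at most three.** The moment formulas are homogeneous under multiplying all $z_v$ by a constant and all $\theta_i$ by its square. This operation corresponds to lengthening the edge above $Y$. We may therefore normalize $z_{v(cd)}=1$ in both CDMs and rescale at the end.

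Put $z_{v(ab)}=x$ in both. For small $\eta>0$, put $z_{v(Y)}=z=e^{-\eta}$ in the first CDM and $z_{v(abc)}=y=e^{\eta}$ in the second. Let $(d_1,d_2,d_3,d_4)=(2,2,1,1)$. The MRCA of pair $i$ has value $z_i=z$ in the first CDM and $z_i'=ze^{\eta d_i}$ in the second. Set
$$
W_i=e^{\eta w_i},\quad W_i'=e^{\eta w_i'},\quad w_i'=w_i-d_i,\quad S_i=W_iz_i=W_i'z_i',\quad \theta_i'=\theta_i+S_i(z_i-z_i').
$$
By (15) and (16), the CDMs agree on $M(B)$ for pairs and for triples containing $o$. All triples in $Y$ are free, so they agree there too, by (2) and (3). Six moments remain.

**2) The remaining moments.** Their values $M_0$ before convergence follow by summing over partitions without singletons, using $\mathbb E\phi^5=\kappa^3+2\kappa$:

| Set | First tree | Second tree |
|---|---|---|
| $oabc$ | $x(\kappa^2z+x)$ | $x(\kappa^2y+x)$ |
| $oabd$ | $x(\kappa^2z+x)$ | $x(\kappa^2+x)$ |
| $oacd$, $obcd$ | $\kappa^2z+1$ | $y(\kappa^2+y)$ |
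| $abcd$ | $x^2+\kappa^2xz^2$ | $x^2+\kappa^2xy$ |
| $oabcd$ | $\kappa x(\kappa^2z+x+1)$ | $\kappa x(\kappa^2y+x+y^2)$ |

Each $4$-taxon set containing $o$ contains two groups. If $i$ precedes $j$, its final moment is $W_iW_jM_0+\theta_iW_j+\theta_j$. Let $V_i$ be the product of $W_j$ over later groups sharing a taxon with $i$. In the first CDM, (15) gives
$$
M(oabcd)=W_1W_2W_3W_4M_0+\kappa\sum_i\theta_iS_{5-i}V_i,
$$
$$
M(abcd)=W_1W_2W_3W_4M_0+\sum_i\theta_iS_{5-i}z_{5-i}V_i+\theta_2\theta_3W_4+\theta_1\theta_4.
$$
The second CDM has the primed formulas, with $W_1'$ replacing $W_4$ in the term $\theta_2\theta_3W_4$.

The six differences between the CDMs vanish at $\eta=0$. After division by $\eta$ they remain smooth. Put
$$
J=\kappa^2+4,\qquad K=\kappa^2x+2x^2+2,\qquad \Omega_{ij}=\theta_iw_j-\theta_jw_i',
$$
and let $\Omega=\Omega_{12}+\Omega_{34}+\Omega_{13}+\Omega_{24}$. Since $\theta_i'=\theta_i-d_i\eta+O(\eta^2)$, the divided differences at $\eta=0$ for $oabc$, $oabd$, $oacd$ and $obcd$ are
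$$
\Omega_{12}+2K,\qquad \Omega_{34}+K,\qquad \Omega_{13}+J,\qquad \Omega_{24}+J. \tag{17}
$$
Those for $M(oabcd)/\kappa$ and $M(abcd)$ are $\Omega+3K+Jx$ and $\Omega+3K+\theta_2\theta_3(w_4-w_1')$. Subtracting the sum of (17) from each leaves
$$
J(x-2),\qquad \theta_2\theta_3(w_4-w_1')-2J. \tag{18}
$$

**3) A nonsingular solution.** Fix $\theta_2=7$, $\theta_3=4$ and $w_1'=q$, with $q$ large. The expressions (18) vanish at $x=2$ and $w_4=q+J/14$, where $K=2J+2$. The expressions (17) vanish when
$$
w_2=\frac{7q-2K}{\theta_1}=2+\frac{7w_4+J}{\theta_4},\qquad
w_3=\frac{4q-J}{\theta_1}=1+\frac{4w_4+K}{\theta_4}.
$$
This is a linear system in $w_2,w_3,1/\theta_1,1/\theta_4$. Up to sign, its determinant is
$$
H=(7q-2K)(4w_4+K)-(4q-J)(7w_4+J)=(J-2)q+O(1),
$$
and its solution has
$$
1/\theta_1=(w_4+2K-J)/H,\qquad 1/\theta_4=(q+2K-2J)/H.
$$
For large $q$, the determinant $H$ and all the $\theta_i$ and $w_i'$ are positive.

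The Jacobian of (17) and (18) in $(x,w_4,w_2,w_3,\theta_1,\theta_4)$ is block triangular and nonsingular at this solution. By the implicit function theorem, for every small $\eta>0$ there are nearby values at which all six moments agree exactly.

**4) Realization by positive weights.** In the first CDM, let the two groups containing taxon $j$ start when $\Lambda_t(j)$ equals $p_j$ and $p_j+g_j$, in our normalization. By (15), we need
$$
p_a+p_c=L_1,\quad p_b+p_c+g_c=L_2,\quad p_a+g_a+p_d=L_3,\quad p_b+g_b+p_d+g_d=L_4,
$$
where
$$
L_i=\log\frac{\theta_i}{W_i(W_i-1)}=\log(1/\eta)+O(1).
$$
Choose bounded $g_j\ge1$ with $g_b+g_d-g_a-g_c=L_1+L_4-L_2-L_3$, and put $p_a=L_1/2$. The equations then have a solution with every $p_j=\frac12\log(1/\eta)+O(1)$.

For small $\eta$, each first group starts below the top of its terminal edge and ends before the second starts. All diverging sections therefore have positive weight. The second CDM is handled in the same way after exchanging $a$ with $b$ and $c$ with $d$. Finally, choose the last diverging sections so that the leaf values of $u$ agree. The two CDMs then have the same distribution, which proves (d). ∎
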